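# Exact minimax risk for the central mean envelope with many responses and many small slices of random covariance

Claude

*Autonomous unpublished manuscript*

## Summary

The central mean envelope extends envelope methodology to heteroscedastic regression, but its theory does not say how accurately it can be estimated when the number of responses $r$ is large. We determine the limiting minimax risk, including its constant, in a random-effects version of the model. The responses are conditionally normal, the mean is a combination of a fixed number of known functions, and the data fall into slices of bounded size. The material and immaterial covariance blocks are drawn independently for each slice from known rotation-invariant laws with identity mean, concentrated traces and eigenvalues bounded away from zero and infinity. The envelope dimension is proportional to $r$ and the sample size to $r^2$. For all but countably many values of the sampling ratio, the normalized minimax squared error for the projection onto the envelope converges to a limit given by a one-dimensional maximization. The limit depends on the covariance laws only through two eigenvalue variances, and on the design only through the number of within-slice pairs. If the two variances differ, every positive sampling ratio allows an improvement on guessing. If they agree, no improvement is possible below a critical ratio, and for small envelopes the risk drops discontinuously there. The optimal estimator is Bayesian, and we make no claim about its computing time.

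*Some key words*: Envelope model; Heteroscedasticity; Minimax risk; Mutual information; Phase transition; Reducing subspace.

## 1. Introduction

Let $Y\in\mathbb R^r$ be a response and $X$ a predictor. Zhang et al. (2020) defined the central mean envelope as the smallest subspace $\mathcal S\subseteq\mathbb R^r$ for which

$$E(Q_{\mathcal S}Y\mid X)=E(Q_{\mathcal S}Y),\qquad \operatorname{cov}(Q_{\mathcal S}Y,P_{\mathcal S}Y\mid X)=0, \tag{1}$$

where $P_{\mathcal S}$ and $Q_{\mathcal S}$ project onto $\mathcal S$ and $\mathcal S^\perp$. This frees the envelope of Cook et al. (2010) from linearity and constant covariance. Their estimator has two parts. The first uses the mean function and the average covariance. The second slices the data and looks for a subspace that reduces all the slice covariance matrices. For fixed $r$ and a fixed slicing scheme satisfying a coverage condition, they proved $\sqrt n$-consistency.

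The second part raises a basic question: how much does heteroscedasticity reveal about the envelope? An envelope of dimension $u$ has $u(r-u)$ parameters, and every slice brings a covariance matrix of its own. If the covariance changes quickly with $X$, or is specific to a subject measured a few times, then the slices are small and none of these matrices can be estimated. Consistency for fixed $r$ does not tell us what sample size is then needed, which features of the heteroscedasticity matter, or what error is unavoidable.

We answer these questions for the sliced model

$$Y_{hi}=\mu+\Gamma\eta f_h+e_{hi},\qquad e_{hi}\mid\Sigma_h\sim N(0,\Sigma_h),\qquad \Sigma_h=\Gamma\Omega_h\Gamma^{\mathrm T}+\Gamma_0\Omega_{0h}\Gamma_0^{\mathrm T}, \tag{2}$$

where $i=1,\ldots,n_h$ and $h=1,\ldots,H$. Here $(\Gamma,\Gamma_0)$ is orthogonal, $\Gamma\in\mathbb R^{r\times u}$, the vector $f_h\in\mathbb R^p$ holds known functions of the predictor, and the errors are independent given the $\Sigma_h$. We treat the blocks $\Omega_h$ and $\Omega_{0h}$ as rotation-invariant random effects with identity mean. The average covariance then singles out no direction and the mean reveals at most $p$, so almost all of the envelope must be learned from heteroscedasticity. Under the conditions of §3.1, with bounded $n_h$, $u$ of order $r$ and $n=\sum_hn_h$ of order $r^2$, Theorem 1 gives the limit of the minimax risk. Theorem 2 describes its phase transition.

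Related models for several covariance matrices were developed by Su & Cook (2013), Wang et al. (2019), Franks & Hoff (2019) and Franks (2022), and Jacobson (2025) considered envelopes with a nonparametric mean. Cai & Li (2020) studied identification and perturbation in joint block diagonalization. Agterberg (2026) studied optimal estimation of a subspace shared by low-rank matrices observed in noise. To our knowledge, this literature contains no exact risk for a common reducing subspace of proportional dimension.

The closest mathematical results come from high-dimensional Bayesian inference. Barbier et al. (2019) obtained the mutual information of generalized linear models with independent coefficients. Formulae for rotation-invariant matrix signals were derived by Maillard et al. (2024) and proved for matrix sensing by Xu et al. (2025). Our formula has the same structure, and our proof adapts the interpolation of Barbier & Macris (2019); see also Mourrat (2021). Those results concern sensing vectors or matrices drawn independently of the signal, which (2) does not have. We show that the inner products within a slice act as measurements of the envelope, and compute the information that they carry.

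## 2. Brief review of matrix denoising

Write $\|\cdot\|$ and $\|\cdot\|_{\mathrm F}$ for the operator and Frobenius norms. For symmetric $r\times r$ matrices let $\langle A,B\rangle=\operatorname{tr}(AB)/r$ and $|A|^2=\langle A,A\rangle$. With $P=\Gamma\Gamma^{\mathrm T}$ and $\rho_r=u/r\to\rho\in(0,1)$, put

$$Z=\frac{P-\rho_rI_r}{\{\rho_r(1-\rho_r)\}^{1/2}}.$$

Then $\operatorname{tr}Z=0$ and $|Z|=1$, and the two eigenvalues of $Z$ tend to $z_1=\{(1-\rho)/\rho\}^{1/2}$ and $z_0=-1/z_1$. By the uniform prior we mean the Haar law for $(\Gamma,\Gamma_0)$.

Our results are expressed through a simpler problem, in which one observes $N=s^{1/2}Z+G$. The noise $G$ is symmetric, with independent $N(0,1/r)$ entries above the diagonal and $N(0,2/r)$ entries on it. We use the following classical facts (Pastur, 1972; Biane, 1997, 1998). For $\operatorname{Im}\zeta>0$, the equations

$$g_j=(\zeta-s^{1/2}z_j-g)^{-1}\quad(j=0,1),\qquad g=\rho g_1+(1-\rho)g_0 \tag{3}$$

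have a unique solution with $\operatorname{Im}g<0$, and it extends continuously to real $\zeta$. The functions $w_j=-\operatorname{Im}g_j/\pi$ are compactly supported probability densities. For bounded continuous $a$, the traces $u^{-1}\operatorname{tr}\{Pa(N)\}$ and $(r-u)^{-1}\operatorname{tr}\{(I_r-P)a(N)\}$ converge in probability to $\int aw_1$ and $\int aw_0$.

Let $w=\rho w_1+(1-\rho)w_0$ and define

$$\chi(s)=\rho(1-\rho)\int_{w>0}\frac{(w_1-w_0)^2}{w}\,\mathrm dx,\qquad \Lambda(q)=\int_0^\infty\{q-\chi(s)\}_+\,\mathrm ds\quad(0\le q\le1). \tag{4}$$

These functions depend only on $\rho$. Since (3) is a cubic equation for $g$, they can be evaluated by quadrature.

**Lemma 1.** *Under the uniform prior, $E|Z-E(Z\mid N)|^2\to1-\chi(s)$. The function $\chi$ is continuous and nondecreasing, with $\chi(0)=0$.*

This limit is known in other forms (Bun et al., 2016; Maillard et al., 2022; Pourkamali et al., 2024). We include a short proof. The next lemma supplies what is needed to locate the phase transition.

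**Lemma 2.** *Let $\kappa=z_1+z_0$, so that $\kappa^2=\{\rho(1-\rho)\}^{-1}-4$. Then*

(i) *$\chi(s)\le s+\kappa^2s\chi(s)$ and $1-\chi(s)\le32\rho/s$ for all $s>0$;*

(ii) *$\chi(s)=s+(\kappa^2-1)s^2+o(s^2)$ as $s\to0$;*

(iii) *$s\{1-\chi(s)\}\to2\rho(1-\rho)$ as $s\to\infty$.*

## 3. The minimax risk

### 3.1. *Conditions*

Throughout, $r\to\infty$ and $K$ is a fixed constant.

*Condition 1.* We have $u/r\to\rho\in(0,1)$, $2\le n_h\le K$, and $r^{-2}\sum_hn_h(n_h+1)\to\alpha\in(0,\infty)$.

*Condition 2.* The matrices $\Omega_h$ and $\Omega_{0h}$ $(h=1,\ldots,H)$ are mutually independent. Their two laws are known, do not depend on $h$, are invariant under orthogonal conjugation, and confine the eigenvalues to $[1/K,K]$. Moreover,

$$E(\Omega_h)=I_u,\qquad E\{(\operatorname{tr}\Omega_h-u)^4\}=o(r^2),\qquad u^{-1}\operatorname{tr}\{(\Omega_h-I_u)^2\}\to\sigma_1^2>0$$

with the last limit in probability. The same holds for $\Omega_{0h}$, with $r-u$ in place of $u$ and a limit $\sigma_0^2\ge0$.

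*Condition 3.* The dimension $p$ is fixed, $\sum_hn_hf_h=0$ and $\sum_hn_hf_hf_h^{\mathrm T}=nI_p$. The unknown parameter $\theta=(\Gamma,\Gamma_0,\mu,\eta)$ is restricted only by $1/K\le\|\eta\|_{\mathrm F}\le K$.

Condition 2 holds, for example, for uniformly rotated diagonal matrices whose entries lie in $[1/K,K]$ and have mean one and limiting variances $\sigma_1^2$ and $\sigma_0^2$. The heteroscedasticity is not assumed to be small. The choice $\Omega_{0h}=I_{r-u}$ is the standardized form of the static immaterial variation in equation (11) of Zhang et al. (2020).

With probability tending to one, $\operatorname{span}(\Gamma)$ is the envelope (1) of the regression with the realized $\Sigma_h$. To see this, put $\mathcal S_0=\operatorname{span}(\eta)$ and $\mathcal S_h=\mathcal S_{h-1}+\Omega_h\mathcal S_{h-1}$. A uniformly rotated nonscalar matrix preserves a given nonzero proper subspace with probability zero. Hence the dimension grows at each nonscalar $\Omega_h$ until it reaches $u$.

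We study

$$\mathcal R_r=\inf_{\hat P}\sup_\theta\frac{E_\theta\|\hat P-P\|_{\mathrm F}^2}{u(1-u/r)}=\inf_{\hat Z}\sup_\theta E_\theta|\hat Z-Z|^2 .$$

The infimum is over all symmetric matrix-valued estimators, and the expectation includes the random effects. The estimator $\hat P=\rho_rI_r$, which ignores the data, has risk one.

### 3.2. *The limiting risk*

Put $\bar\sigma^2=\rho\sigma_1^2+(1-\rho)\sigma_0^2$, and define $\lambda\ge0$, $\tau>0$ and a function $\gamma$ by

$$\lambda=\frac{\rho(1-\rho)(\sigma_1^2-\sigma_0^2)^2}{1+\bar\sigma^2},\qquad \frac1{1+\tau}=\frac{1-\rho}{1+\sigma_1^2}+\frac{\rho}{1+\sigma_0^2},\qquad \gamma(q)=(\lambda+\tau)q-\log(1+\tau q).$$

Then $\lambda+\tau=(1-\rho)\sigma_1^2+\rho\sigma_0^2$. Since $\gamma'(q)=\lambda+\tau^2q/(1+\tau q)$, the function $\gamma$ is convex and strictly increasing on $[0,1]$.

**Theorem 1.** *For all but countably many $\alpha>0$, the function*

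$$q\mapsto\alpha\gamma(q)-\Lambda(q) \tag{5}$$

*has a unique maximizer $q_\alpha$ on $[0,1]$. For every such $\alpha$, under model* (2) *and Conditions 1–3,*

$$\lim_{r\to\infty}\mathcal R_r=1-q_\alpha .$$

*The maximizers of* (5) *are nondecreasing in $\alpha$ and satisfy $q=\chi\{\alpha\gamma'(q)\}$.*

Thus the limit depends on the covariance spectra only through their variances. The effective sample size is the number of within-slice pairs, counting the pair of each observation with itself. For instance, slices of size five achieve the same limiting risk as slices of size two with half as many observations.

The constants $\lambda$ and $\tau$ describe two sources of information. The kernel of sliced average variance estimation (Cook & Weisberg, 1991) is $E\{(\Sigma_h-I_r)^2\}=\sigma_1^2P+\sigma_0^2(I_r-P)+o(1)$, and its leading term separates the two blocks exactly when $\lambda>0$. The information measured by $\tau$ remains when that term is a multiple of the identity.

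The theorem also bounds the risk of estimators that must be projections. Fix $\mu$ and $\eta$, and use the uniform prior. The proof shows that the posterior mean $M$ of $Z$ has $E|M|^2\to q_\alpha$. Because $M$ is an average of possible values of $Z$, the maximum of $\langle Z',M\rangle$ over these values lies between $|M|^2$ and $|M|$. The Bayes risk among rank-$u$ projections therefore lies asymptotically between $2(1-q_\alpha^{1/2})$ and $2(1-q_\alpha)$, whereas a random subspace has risk two.

### 3.3. *A phase transition*

**Theorem 2.** *Let $\rho\in(0,1)$, $\sigma_1>0$ and $\sigma_0\ge0$, and let $q_\alpha$ be any maximizer of* (5).

(i) *If $\sigma_1\ne\sigma_0$, then $q_\alpha>0$ for every $\alpha>0$.*

(ii) *If $\sigma_1=\sigma_0=\sigma$, then*

$$\alpha_{\mathrm c}=\inf_{0<q<1}\frac{\Lambda(q)}{\sigma^2q-\log(1+\sigma^2q)}$$

*lies in $(0,\sigma^{-4}]$, with $q_\alpha=0$ for $\alpha<\alpha_{\mathrm c}$ and $q_\alpha>0$ for $\alpha>\alpha_{\mathrm c}$. If $\rho(1-\rho)\ge1/(4+\sigma^2)$, then $\alpha_{\mathrm c}=\sigma^{-4}$. If $\rho(1-\rho)<1/(5+\sigma^2)$, then $\alpha_{\mathrm c}<\sigma^{-4}$ and $\inf_{\alpha>\alpha_{\mathrm c}}q_\alpha>0$. For fixed $\sigma$, the ratio $\alpha_{\mathrm c}/\rho$ is bounded away from zero and infinity as $\rho\to0$.*

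(iii) *As $\alpha\to\infty$,*

$$\alpha(1-q_\alpha)\to2\rho(1-\rho)\left\{\frac{(1-\rho)\sigma_1^4}{1+\sigma_1^2}+\frac{\rho\sigma_0^4}{1+\sigma_0^2}\right\}^{-1}.$$

Static immaterial variation falls under (i), so in this model it rules out a threshold. When the two parts are equally heteroscedastic, the envelope is still identified, yet a sample of order $r^2$ can be asymptotically useless. For a small envelope the limiting risk then stays at one up to $\alpha_{\mathrm c}$ and falls by a positive amount immediately afterwards.

## 4. Information and estimation

### 4.1. *The information in one more slice*

In this section $Z$ has the uniform prior and Conditions 1–3 hold. We first suppose that the error matrices $e_h=(e_{h1},\ldots,e_{hn_h})$ are observed.

Let $e$ be the error matrix of a slice of fixed size $m\ge1$. Let $L_Z$ be its density given $Z$, relative to the standard normal law on $\mathbb R^{r\times m}$, and write $E_0$ for expectation under that law. For symmetric $A$ put

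$$\Xi_A=r^{-1/2}\{e^{\mathrm T}Ae-\operatorname{tr}(A)I_m\},\qquad T=\Xi_{I_r}.$$

We identify a symmetric $m\times m$ matrix with a vector of length $d=m(m+1)/2$ by listing its entries above the diagonal and its diagonal entries divided by $2^{1/2}$.

**Lemma 3.** *We have $L_Z=\ell_r(T,\Xi_Z)$, where $\ell_r$ does not depend on $Z$. It converges uniformly on compact sets to the density $\ell$, relative to the standard normal law, of $d$ independent centred normal pairs with covariance*

$$\begin{pmatrix}1+\bar\sigma^2&\{\rho(1-\rho)\}^{1/2}(\sigma_1^2-\sigma_0^2)\\ \{\rho(1-\rho)\}^{1/2}(\sigma_1^2-\sigma_0^2)&1+\lambda+\tau\end{pmatrix}. \tag{6}$$

*Moreover, $E_0\{L_Z\log^2(1+L_Z)\}=O(1)$.*

Under (6), the regression of the second coordinate on the first has explained variance $\lambda$ and residual variance $1+\tau$.

For a probability measure $\nu$ on the values of $Z$, let $L_\nu=\int L_Z\,\mathrm d\nu$. The mutual information between $Z\sim\nu$ and a new slice is

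$$\mathcal I(\nu)=E_0(L_Z\log L_Z)-E_0(L_\nu\log L_\nu),$$

where the first term does not depend on $Z$.

**Proposition 1.** *For large $r$, $\mathcal I(\nu)$ is bounded uniformly in $\nu$ and $r$. If $\nu_r$ and $q_r\in[0,1]$ satisfy $\iint|\langle Z,Z'\rangle-q_r|\,\mathrm d\nu_r\,\mathrm d\nu_r\to0$, then*

$$\mathcal I(\nu_r)=\tfrac14m(m+1)\{\gamma(1)-\gamma(q_r)\}+o(1).$$

### 4.2. *The information in all the slices*

Let $\epsilon^2=2/r^2$, and let $B_s$ be an independent standard Brownian motion in the symmetric matrices with inner product $\langle\cdot,\cdot\rangle$. The auxiliary observation $N_s=sZ+\epsilon B_s$ is equivalent to $N$ in §2. Define

$$M_{h,s}=E(Z\mid e_1,\ldots,e_h,N_s),\qquad q_r(h,s)=E|M_{h,s}|^2 .$$

Let $R_{h,s}=\langle Z,Z'\rangle$, where $Z'$ is a conditionally independent draw from the same posterior.

**Lemma 4.** *For every $S<\infty$, $\max_{0\le h\le H}\int_0^SE|R_{h,s}-q_r(h,s)|\,\mathrm ds\to0$.*

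Proposition 1 therefore applies to the posterior for most $s$. This allows the slices to be exchanged, one at a time, for increments of $N_s$. Write $I$ for mutual information, put $\alpha_h=r^{-2}\sum_{j\le h}n_j(n_j+1)$, and set

$$F_r(h,s)=s+\alpha_h\gamma(1)-\frac4{r^2}I(Z;e_1,\ldots,e_h,N_s),\qquad \Psi(a,s)=\max_{0\le q\le1}\{sq+a\gamma(q)-\Lambda(q)\}.$$

**Proposition 2.** *For every $S<\infty$, $F_r(h,s)-\Psi(\alpha_h,s)\to0$ uniformly over $0\le h\le H$ and $0\le s\le S$.*

### 4.3. *A two-part estimator*

An estimator can use neither $N_s$ nor the errors. It must also resolve a sign, since for $u=r/2$ the errors may have the same law under $P$ and $I_r-P$. We first estimate $Z$ up to sign from the heteroscedasticity, and then obtain the sign from the mean.

Set aside $H_2=\lceil\delta r^2\rceil$ slices and let $H_1=H-H_2$. Let $\hat e$ be the residual matrix from least squares on $(1,f_h^{\mathrm T})$ in the first $H_1$ slices. From the others form the contrasts $D_j=2^{-1/2}(Y_{H_1+j,1}-Y_{H_1+j,2})$. For $k\le H_2$, the statistic $\mathcal O_k=(\hat e,D_1,\ldots,D_{k-1})$ is a function of the errors alone.

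Draw $M'$ from the conditional law of $M_{H_1,s}$ given $\mathcal O_k$; this law involves neither $\mu$ nor $\eta$. With $\hat\beta=n^{-1}\sum_{h,i}Y_{hi}f_h^{\mathrm T}$, put

$$\hat Z=\operatorname{sign}\{\operatorname{tr}(\hat\beta^{\mathrm T}M'\hat\beta)\}\,M'. \tag{7}$$

**Proposition 3.** *If* (5) *has a unique maximizer, there are deterministic sequences $\delta_r\to0$, $s_r\to0$ and $k_r$ for which $E|\hat Z-Z|^2\to1-q_\alpha$ under the uniform prior, uniformly in $\mu$ and $\eta$.*

## 5. Discussion

Theorem 1 is a benchmark for any estimator of the central mean envelope in model (2). Because the risk is averaged over the random effects, it is also a lower bound for the minimax risk of estimating $P$ when the blocks are fixed unknown matrices with eigenvalues in $[1/K,K]$.

Several questions remain open. We do not know whether the limit can be attained in polynomial time, particularly when $\sigma_1=\sigma_0=\sigma$ and $\alpha_{\mathrm c}<\alpha<\sigma^{-4}$. For $1/(5+\sigma^2)\le\rho(1-\rho)<1/(4+\sigma^2)$, Theorem 2 gives $\alpha_{\mathrm c}$ as an infimum but does not decide whether it equals $\sigma^{-4}$. For projection-valued estimators we have only the bounds in §3.2. Finally, the proof uses a local limit theorem in fixed dimension and does not cover growing slices.

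## Appendix

Below, $C$ denotes constants that do not depend on $r$ or $h$, and $r$ is sufficiently large.

### *Proof of Lemma 1*

The posterior mean $M(N)$ is orthogonally equivariant. Up to a positive factor it is the gradient of a log-Laplace transform, so $\langle M(N)-M(N'),N-N'\rangle\ge0$.

If $N$ is diagonal with distinct entries, equivariance under sign changes makes $M(N)$ diagonal. Taking $N'$ to be $N$ with two entries exchanged shows that the entries of $M(N)$ are ordered like those of $N$. Hence $M(N)=a_N(N)$ almost surely, for a random $a_N$ in the class $\mathcal A$ of nondecreasing functions bounded in absolute value by $\sup_r\|Z\|$.

Put $\phi=\{\rho(1-\rho)\}^{1/2}(w_1-w_0)/w$, so that $\chi=\int\phi^2w$. For bounded continuous $a$, the facts in §2 give

$$1-|Z-a(N)|^2\to J_s(a)=\int(2a\phi-a^2)w$$

in probability. The limiting spectral measures have no atoms, so the distribution functions converge uniformly. Since $a$ and $a^2$ have uniformly bounded variation on $\mathcal A$, the convergence also holds uniformly over $\mathcal A$.

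The limit superior of $1-E|Z-M(N)|^2$ is therefore at most $\sup_{\mathcal A}J_s\le\chi(s)$. Its limit inferior is at least $\chi(s)$, by using bounded continuous approximations to $\phi$ as estimators. This proves the limit and shows that $\chi(s)=\sup_{\mathcal A}J_s$.

The resolvent of $N$ is Lipschitz in $s^{1/2}$, uniformly in $r$, so the measures $w_j\,\mathrm dx$ are weakly continuous in $s$. The same uniformity over $\mathcal A$ then gives continuity of $\chi$. Monotonicity holds because noise can be added to $N$, and $\chi(0)=0$ is immediate. ∎

### *Proof of Lemma 2*

Let $t=s^{1/2}$. At a point $x$ with $w(x)>0$, put $\omega=x-g(x)$. Imaginary parts in (3) give

$$|\omega-tz_j|^{-2}=w_j/w=1+z_j\phi\qquad(j=0,1). \tag{A1}$$

Real parts give $\operatorname{Re}g=\operatorname{Re}\omega-t\phi$, that is, $2\operatorname{Re}\omega=x+t\phi$. Let $V=(1+z_1\phi)(1+z_0\phi)=1+\kappa\phi-\phi^2>0$. Subtracting the reciprocals of the two equations (A1) yields

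$$\phi/V=t(x+t\phi-t\kappa). \tag{A2}$$

Write $E_w$ for integration against $w$. The limits of $\operatorname{tr}(Z)/r$, $\operatorname{tr}(N)/r$, $\langle N,Z\rangle$ and $|N|^2$ give $E_w\phi=E_wx=0$, $E_w(x\phi)=t$ and $E_wx^2=1+s$. By (A2),

$$E_w(\phi/V)=-s\kappa,\qquad E_w(\phi^2/V)=s(1+\chi).$$

The identity $\phi^{j+2}/V=\phi^j/V+\kappa\phi^{j+1}/V-\phi^j$ now gives $E_w(\phi^3/V)=\kappa s\chi$ and

$$\chi=s+(1+\kappa^2)s\chi-E_w(\phi^4/V). \tag{A3}$$

By the Cauchy–Schwarz inequality, $s\le(1+s)\chi$ and $E_w(\phi^4/V)\ge\chi^2/E_wV=\chi^2/(1-\chi)\ge s\chi$. With (A3), this proves the first bound in (i).

For the second, let $\hat P$ project onto the $u$ leading eigenvectors of $N$. From $\operatorname{tr}(N\hat P)\ge\operatorname{tr}(NP)$,

$$\tfrac12[s/\{\rho_r(1-\rho_r)\}]^{1/2}\|\hat P-P\|_{\mathrm F}^2\le(2u)^{1/2}\|G\|\,\|\hat P-P\|_{\mathrm F}.$$

Since $E\|G\|^2\to4$, the normalized risk of $\hat P$ is at most $32\rho/s+o(1)$, and Lemma 1 applies.

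As $s\to0$, (A2) gives $\phi=tx+O(s)$ and $V=1+O(t)$ uniformly on the support of $w$. Also $E_wx^4\to2$, the fourth moment of the semicircle law. Hence $\chi=s+o(s)$ and $E_w(\phi^4/V)=2s^2+o(s^2)$, and (A3) gives (ii).

For (iii), write $\pi_1=\rho$ and $\pi_0=1-\rho$. By (A1), $\sum_j\pi_j|\omega-tz_j|^{-2}=1$, so $|\omega-tz_j|\le1$ for some $j$. As $s\to\infty$, uniformly on the set where this holds for a given $j$, the other distance is $t(z_1-z_0)+O(1)$. On that set, therefore, $|\omega-tz_j|^2\to\pi_j$, $\phi\to z_j$ and $sV\to\rho(1-\rho)/\pi_j$. Because $E_w\phi=0$, the mass of the set tends to $\pi_j$. Thus $s(1-\chi)=sE_wV\to2\rho(1-\rho)$. ∎

### *Proof of Lemma 3*

Given $Z$, the matrices

$$W_1=u^{-1/2}(e^{\mathrm T}Pe-uI_m),\qquad W_0=(r-u)^{-1/2}\{e^{\mathrm T}(I_r-P)e-(r-u)I_m\}$$

are independent, both in the model and under the standard normal law. By Condition 2, $L_Z$ is invariant under separate rotations of $\operatorname{span}(\Gamma)$ and $\operatorname{span}(\Gamma_0)$. It is therefore a function of $(W_1,W_0)$, and equals the product of their two density ratios.

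Condition on the eigenvalues $\omega_1,\ldots,\omega_u$ of the material block $\Omega$. For symmetric $\Theta$, the expectation of $\exp\{\mathrm i\operatorname{tr}(\Theta W_1)\}$ is

$$\exp(-\mathrm iu^{1/2}\operatorname{tr}\Theta)\prod_{j=1}^u\det(I_m-2\mathrm i\omega_ju^{-1/2}\Theta)^{-1/2}.$$

By Taylor expansion and Condition 2, this tends in probability to $\exp\{-(1+\sigma_1^2)\operatorname{tr}\Theta^2\}$. Its modulus is at most $\{1+4\operatorname{tr}\Theta^2/(K^2u)\}^{-u/4}$, which decreases in $u$ and is integrable for $u>m(m+1)$. Fourier inversion shows that the density of $W_1$ converges uniformly to that of $N\{0,(1+\sigma_1^2)I_d\}$.

The same argument applies to $W_0$, and to both matrices under the standard normal law. Since

$$T=\rho_r^{1/2}W_1+(1-\rho_r)^{1/2}W_0,\qquad \Xi_Z=(1-\rho_r)^{1/2}W_1-\rho_r^{1/2}W_0,$$

we obtain the limit (6).

Let $p_0$ be the density of $W_1$ under the standard normal law, and let $l_1,\ldots,l_m$ be the eigenvalues of $A=e^{\mathrm T}Pe/u$. The Wishart density and the inequality $l-1-\log l\le(l-1)^2/l$ give

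$$\log\frac{p_0(0)}{p_0(W_1)}=\frac u2\sum_j(l_j-1-\log l_j)+\frac{m+1}2\sum_j\log l_j\le\|W_1\|_{\mathrm F}^2\|A^{-1}\|+C\operatorname{tr}A .$$

In the model, $A$ lies between $1/K$ and $K$ times a Wishart matrix with $u$ degrees of freedom and mean $I_m$. Every fixed moment of $\|A^{-1}\|$ and $\operatorname{tr}A$, given $\Omega$, is thus bounded. So is every fixed central moment of $W_1$, whose conditional mean is $u^{-1/2}(\operatorname{tr}\Omega-u)I_m$.

The conditional second moment of the right-hand side is consequently at most $C\{1+(\operatorname{tr}\Omega-u)^4/u^2\}$, which has bounded expectation. The model density of $W_1$ is bounded above and $p_0(0)$ is bounded away from zero. Treating $W_0$ in the same way gives $E_0\{L_Z(\log L_Z)_+^2\}\le C$, which implies the last assertion. ∎

### *Proof of Proposition 1*

The function $x\log^2(1+x)$ is convex, and $x\log^2x\le1+x\log^2(1+x)$. Lemma 3 and Jensen's inequality give

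$$\sup_\nu E_0(L_\nu\log^2L_\nu)\le C, \tag{A4}$$

which proves boundedness. Put $\ell^b=\min(\ell,b)$. Lemma 3 and $E_0L_Z=1$ imply

$$\lim_{b\to\infty}\limsup_{r\to\infty}E_0|L_Z-\ell^b(T,\Xi_Z)|=0, \tag{A5}$$

where the expectation does not depend on $Z$.

We also use a central limit theorem. Suppose that $A_1,\ldots,A_k$ have bounded operator norms and convergent inner products. Under $E_0$, the vectors $\Xi_{A_j}$ are then jointly asymptotically normal, with cross-covariances $\lim\langle A_i,A_j\rangle I_d$. Indeed, every linear combination of their entries is a centred normal quadratic form whose matrix has norm $O(r^{-1/2})$.

By passing to subsequences, assume that $q_r\to q$. For independent draws $Z_1,\ldots,Z_k$ from $\nu_r$, the vector $(T,\Xi_{Z_1},\ldots,\Xi_{Z_k})$ converges in law to

$$\{T^*,\ q^{1/2}\xi+(1-q)^{1/2}\xi_1,\ \ldots,\ q^{1/2}\xi+(1-q)^{1/2}\xi_k\},$$

where $T^*,\xi,\xi_1,\ldots,\xi_k$ are independent $N(0,I_d)$. This gives convergence of all moments of the bounded variable $\int\ell^b(T,\Xi_Z)\,\mathrm d\nu_r$. By (A5), $L_{\nu_r}$ converges in law to

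$$\ell_{(q)}=E[\ell\{T^*,q^{1/2}\xi+(1-q)^{1/2}\xi_1\}\mid T^*,\xi].$$

By (A4), $E_0(L_{\nu_r}\log L_{\nu_r})\to E(\ell_{(q)}\log\ell_{(q)})$.

Under the law with density $\ell_{(q)}$, the $d$ coordinate pairs of $(T^*,\xi)$ are independent and normal. The first coordinate has variance $1+\bar\sigma^2$. The regression of the second on it has explained variance $q\lambda$ and residual variance $1+q\tau$. Hence

$$E(\ell_{(q)}\log\ell_{(q)})=\tfrac12d\{\bar\sigma^2-\log(1+\bar\sigma^2)+\gamma(q)\}.$$

A point mass corresponds to $q=1$, and subtraction completes the proof. ∎

### *Proof of Lemma 4*

Fix $h$ and drop it from the notation. Let $\mathcal C_s$ be the posterior covariance operator of $Z$, and let

$$\Phi_s=\epsilon^2\log\int\exp[\epsilon^{-2}\{\langle N_s,Z'\rangle-s/2\}]\prod_{j\le h}L_{Z'}(e_j)\,\mathrm dZ',$$

with integration against the uniform prior. The value $N_s$ is sufficient for the path up to time $s$. The innovation $\tilde B_s=\epsilon^{-1}(N_s-\int_0^sM_t\,\mathrm dt)$ is a standard Brownian motion, and Itô's formula gives the usual filtering identities (Liptser & Shiryaev, 2001)

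$$\mathrm dM_s=\epsilon^{-1}\mathcal C_s\,\mathrm d\tilde B_s,\qquad \mathrm d\Phi_s=\tfrac12|M_s|^2\,\mathrm ds+\epsilon\langle M_s,\mathrm d\tilde B_s\rangle. \tag{A6}$$

The first identity and $|M_s|\le1$ imply $\int_0^\infty E\|\mathcal C_s\|_{\mathrm{HS}}^2\,\mathrm ds\le\epsilon^2$, in the Hilbert–Schmidt norm. Since $\operatorname{tr}\mathcal C_s\le1$,

$$E\{(R_s-|M_s|^2)^2\}=E(2\langle M_s,\mathcal C_sM_s\rangle+\|\mathcal C_s\|_{\mathrm{HS}}^2)\le3E\|\mathcal C_s\|_{\mathrm{HS}}.$$

Thus $\int_0^SE\big|R_s-|M_s|^2\big|\,\mathrm ds\to0$, uniformly in $h$. It remains to show that $|M_s|^2$ concentrates.

By invariance, the law of $\Phi_s$ given $Z$ does not depend on $Z$. Given $Z$, the slices and $B_s$ are independent. Deleting slice $j$ changes $\Phi_s$ by $\epsilon^2\log L_\nu(e_j)$, where $\nu$ is the posterior without that slice. Given the remaining observations, $e_j$ has density $L_\nu$, so (A4) bounds the mean square of this change by $C\epsilon^4$. Also, $\Phi_s$ is $\epsilon$-Lipschitz in $B_s$. The Efron–Stein and Gaussian Poincaré inequalities give

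$$\operatorname{var}(\Phi_s)\le CH\epsilon^4+s\epsilon^2\le C/r^2\qquad(s\le S+1).$$

By (A6), for $0<a\le1$ the average $a^{-1}\int_s^{s+a}|M_t|^2\,\mathrm dt$ has standard deviation at most $C/(ar)$. Since $M_s$ is a martingale,

$$E\big||M_t|^2-|M_s|^2\big|\le2\{q_r(s+a)-q_r(s)\}^{1/2}\qquad(s\le t\le s+a).$$

Finally, $q_r$ is nondecreasing with values in $[0,1]$, so $\int_0^S\{q_r(s+a)-q_r(s)\}\,\mathrm ds\le a$. Therefore

$$\int_0^SE\big||M_s|^2-q_r(s)\big|\,\mathrm ds\le4(Sa)^{1/2}+CS/(ar).$$

Take $a=r^{-1/2}$. ∎

### *Proof of Proposition 2*

The relation between information and squared error in a normal channel (Guo et al., 2005) reads here

$$\frac{\partial}{\partial s}I(Z;N_s\mid U)=\frac{r^2}4E|Z-E(Z\mid U,N_s)|^2, \tag{A7}$$

whenever $(Z,U)$ is independent of $B$. Hence $\partial F_r/\partial s=q_r$, so $F_r$ is convex and 1-Lipschitz in $s$. By Lemma 1, $F_r(0,s)\to\psi(s)=\int_0^s\chi$ uniformly on bounded sets. By (4), $\Lambda(q)=\sup_{s\ge0}\{qs-\psi(s)\}$. Thus $\Lambda$ is lower semicontinuous, and convex duality gives

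$$\psi(s)=\max_{0\le q\le1}\{qs-\Lambda(q)\}. \tag{A8}$$

Put $\Delta_j=\alpha_{j+1}-\alpha_j$, and define $\varepsilon_j(s)$ by

$$F_r(j+1,s)-F_r(j,s)=\Delta_j[\gamma\{q_r(j,s)\}+\varepsilon_j(s)]. \tag{A9}$$

The information added by slice $j+1$ is the expectation of $\mathcal I(\nu)$, with $\nu$ the current posterior. Proposition 1 holds for arbitrary sequences and there are finitely many slice sizes. Together with Lemma 4 and Markov's inequality, it gives

$$\max_j\int_0^{S'}|\varepsilon_j(s)|\,\mathrm ds\to0\qquad\text{for every }S'<\infty. \tag{A10}$$

*Upper bound.* Starting from $s_h=s$, define backwards

$$x_j=q_r(j,s_{j+1}),\qquad s_j=s_{j+1}+\Delta_j\gamma'(x_j)\qquad(j=h-1,\ldots,0).$$

Convexity gives $F_r(j,s_j)-F_r(j,s_{j+1})\ge\Delta_jx_j\gamma'(x_j)$. Combining this with (A9) and summing,

$$F_r(h,s)\le F_r(0,s_0)+\sum_{j<h}\Delta_j\{\gamma(x_j)-x_j\gamma'(x_j)\}+\sum_{j<h}\Delta_j\varepsilon_j(s_{j+1}).$$

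By (A8), the first two terms equal, up to a uniform $o(1)$,

$$\max_q\Big[qs-\Lambda(q)+\sum_{j<h}\Delta_j\{\gamma(x_j)+(q-x_j)\gamma'(x_j)\}\Big].$$

This is at most $\Psi(\alpha_h,s)$, because $\gamma$ is convex.

Since $q_r(j,\cdot)$ and $\gamma'$ are nondecreasing, every difference quotient of the map $s\mapsto s_{j+1}$ is at least one. Hence

$$\int_0^{S+1}|\varepsilon_j(s_{j+1})|\,\mathrm ds\le\int_0^{S+1+\alpha_H\gamma'(1)}|\varepsilon_j(t)|\,\mathrm dt .$$

By (A10), the last sum tends to zero in $L^1[0,S+1]$, uniformly in $h$.

*Lower bound.* Fix $q\in[0,1]$ and put $b=\gamma'(q)$. Now take $s_j=s+(\alpha_h-\alpha_j)b$, again with $x_j=q_r(j,s_{j+1})$. We have $F_r(j,s_j)-F_r(j,s_{j+1})\le\Delta_jb\,q_r(j,s_j)$ and $\gamma(x_j)-bx_j\ge\gamma(q)-bq$. Therefore

$$F_r(h,s)\ge F_r(0,s+\alpha_hb)+\alpha_h\{\gamma(q)-bq\}+\sum_{j<h}\Delta_j\big[\varepsilon_j(s_{j+1})-b\{q_r(j,s_j)-x_j\}\big].$$

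The nonnegative difference $q_r(j,s_j)-x_j$ has integral over $s$ at most $\Delta_jb=O(r^{-2})$. The last sum thus tends to zero in $L^1[0,S+1]$, uniformly in $h$ and $q$. By (A8), the other terms are at least $qs+\alpha_h\gamma(q)-\Lambda(q)-o(1)$.

To finish, average each bound over an interval $[s^*,s^*+a]$, choosing $q$ in the lower bound to attain $\Psi(\alpha_h,s^*)$. Both $F_r$ and $\Psi$ are 1-Lipschitz in $s$. Letting $r\to\infty$ and then $a\to0$ proves uniform convergence. ∎

### *Proof of Proposition 3*

By compactness, upper semicontinuity and uniqueness, all maximizers in $\Psi(a,s)$ tend to $q_\alpha$ as $(a,s)\to(\alpha,0)$. A difference quotient of $\Psi(a,\cdot)$ lies between maximizers at its two endpoints. For $s\in[\delta^2,2\delta^2]$, convexity places $q_r(H_1,s)$ between the difference quotients of $F_r(H_1,\cdot)$ over $[0,\delta^2]$ and $[2\delta^2,3\delta^2]$. Proposition 2 therefore gives

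$$\lim_{\delta\to0}\limsup_{r\to\infty}\sup_{\delta^2\le s\le2\delta^2}|q_r(H_1,s)-q_\alpha|=0 .$$

By Lemma 4 and a diagonal argument, there are $\delta_r\to0$ with $r\delta_r\to\infty$, and $s_r\in[\delta_r^2,2\delta_r^2]$, such that $E|R_{H_1,s_r}-q_\alpha|\to0$. Put $M=M_{H_1,s_r}$. Both $|M|^2$ and $\langle M,Z\rangle$ are conditional expectations of $R_{H_1,s_r}$, so

$$|M|^2\to q_\alpha,\qquad\langle M,Z\rangle\to q_\alpha\qquad\text{in probability}. \tag{A11}$$

We next show that $M'$ inherits (A11) up to sign. The use of the chain rule resembles the pinning argument of Montanari (2008).

Let $e^*=(e_1,\ldots,e_{H_1})$. In orthonormal coordinates, $e^*$ consists of $\hat e$ and at most $r(p+1)$ further coordinates. These have covariance at most $K$ times the identity. Given $\hat e$, $Z$ and all the $\Sigma_h$, they are normal with covariance at least $1/K$ times the identity. Comparing entropies gives $I(Z;e^*\mid\hat e)\le r(p+1)\log K$.

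The contrasts are independent of $(e^*,N_{s_r})$ given $Z$. By the chain rule, data processing and (A7),

$$\sum_{k=1}^{H_2}I(D_k;e^*,N_{s_r}\mid\mathcal O_k)\le I(Z;e^*,N_{s_r}\mid\hat e)\le r(p+1)\log K+s_rr^2/4 .$$

The right-hand side is $o(H_2)$, so we can choose $k=k_r$ with $I(D_k;M\mid\mathcal O_k)\to0$. By Pinsker's inequality, the total variation distance between the laws of $(M,D_k)$ and $(M',D_k)$ tends to zero.

Take $m=1$ in (A5) and in the central limit theorem following it. For traceless $A$, write $A=\langle A,Z\rangle Z+A^\perp$. In the limit, $\Xi_{A^\perp}$ is independent of $(T,\Xi_Z)$, and the density $\ell$ changes only the law of the latter. By (6), for each real $t$,

$$E\{\cos(tr^{-1/2}D_k^{\mathrm T}AD_k)\mid Z\}=\exp[-t^2\{|A|^2+(\lambda+\tau)\langle A,Z\rangle^2\}]+o(1).$$

A subsequence argument makes this uniform over $Z$ and traceless $A$ with $\|A\|\le\|Z\|$.

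Both $M$ and $M'$ belong to this class and are independent of $D_k$ given $Z$. They have the same law, so $|M'|^2\to q_\alpha$. Applying the last display to each, and using (A11), gives

$$E\exp\{-t^2(\lambda+\tau)\langle M',Z\rangle^2\}\to\exp\{-t^2(\lambda+\tau)q_\alpha^2\}$$

for every $t$. As $\lambda+\tau>0$, it follows that $|\langle M',Z\rangle|\to q_\alpha$ in probability.

It remains to check the sign. Given $P$, the errors and hence $M'$ are independent of $\Gamma$. Each column of $\beta=\Gamma\eta$ is therefore uniform on a sphere in $\operatorname{span}(\Gamma)$, given $(P,M')$. For a uniform unit vector $v$ in that space, $v^{\mathrm T}M'v$ has mean $\operatorname{tr}(PM')/u$ and variance $O(1/u)$. Also $E\|\hat\beta-\beta\|_{\mathrm F}^2=rp/n\to0$. Thus, uniformly in $\mu$ and $\eta$,

$$\operatorname{tr}(\hat\beta^{\mathrm T}M'\hat\beta)=z_1\|\eta\|_{\mathrm F}^2\langle M',Z\rangle+o_{\mathrm p}(1).$$

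If $q_\alpha>0$, the sign in (7) agrees with that of $\langle M',Z\rangle$ with probability tending to one; if $q_\alpha=0$, the sign is irrelevant. Hence $|\hat Z-Z|^2\to1-q_\alpha$ in probability, and the loss is bounded. ∎

### *Proof of Theorem 1*

The function (5) is upper semicontinuous, so it has a maximizer. If $q$ and $q'$ are maximizers for $\alpha<\alpha'$, adding their optimality inequalities gives $\gamma(q')\ge\gamma(q)$, so $q'\ge q$. The sets of maximizers are thus ordered, and only countably many can contain two points.

By convexity of $\gamma$, a maximizer $q$ also attains the maximum in (A8) at $s=\alpha\gamma'(q)$. If $s>0$, then $q=\psi'(s)=\chi(s)$. If $s=0$, then $q=0=\chi(0)$.

For the upper bound on $\mathcal R_r$, rotate the data by an independent Haar matrix, apply (7), and rotate the estimate back. The risk at every $\theta$ is then the average risk in Proposition 3. Averaging the estimator over its randomization does not increase the risk. Hence $\limsup\mathcal R_r\le1-q_\alpha$.

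For the lower bound, fix $\mu$ and $\eta$ and use the uniform prior. Let $U$ be $\beta$ with its entries rounded to multiples of $r^{-2}$. The entropy of $U$ is $O(r\log r)$. Given $(\Gamma,\Gamma_0)$ and the $\Sigma_h$, replacing $\beta$ by $U$ in the mean changes the law of the data by Kullback–Leibler divergence at most $Kn\|\beta-U\|_{\mathrm F}^2/2=O(1/r)$.

The modified data are a function of $U$ and $e=(e_1,\ldots,e_H)$. It suffices to consider estimators with $|\hat Z|\le1$, which have bounded loss, so

$$\mathcal R_r\ge E|Z-E(Z\mid e,U)|^2-o(1).$$

Conditioning on $U$ changes a mutual information by at most the entropy of $U$. For $s>0$, (A7) and Proposition 2 therefore give

$$E|Z-E(Z\mid e,U)|^2\ge\frac{4I(Z;N_s\mid e,U)}{sr^2}=\frac{4I(Z;N_s\mid e)}{sr^2}+o(1)\to1-\frac{\Psi(\alpha,s)-\Psi(\alpha,0)}s .$$

As $s\to0$ the last quotient tends to $q_\alpha$, as shown at the start of the preceding proof. ∎

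### *Proof of Theorem 2*

Let $s(x)=\inf\{s:\chi(s)\ge x\}$, so that $\Lambda(q)=\int_0^qs(x)\,\mathrm dx$. Lemma 2 gives

$$s(x)\ge\frac x{1+\kappa^2x},\qquad \Lambda(1/2)\le32\rho,\qquad \Lambda(q)=\frac{q^2}2-\frac{(\kappa^2-1)q^3}3+o(q^3). \tag{A12}$$

In case (i), $\gamma'(0)=\lambda>0$. So (5) is positive for small $q>0$, while it vanishes at zero.

In case (ii), $\lambda=0$ and $\tau=\sigma^2$. The statements for $\alpha<\alpha_{\mathrm c}$ and $\alpha>\alpha_{\mathrm c}$ follow from the definition of $\alpha_{\mathrm c}$, since $\Lambda(1)=\infty$ by Lemma 2(iii). By (A12),

$$\frac{\Lambda(q)}{\gamma(q)}=\tau^{-2}\Big\{1-\tfrac23(\kappa^2-1-\tau)q+o(q)\Big\}\qquad(q\to0), \tag{A13}$$

so $\alpha_{\mathrm c}\le\tau^{-2}$. Since $\gamma'(x)=\tau^2x/(1+\tau x)$, (A12) also gives

$$\frac1{\tau^2(1+\kappa^2)}\le\alpha_{\mathrm c}\le\frac{32\rho}{\gamma(1/2)}.$$

This proves positivity and the order as $\rho\to0$.

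The condition $\rho(1-\rho)\ge1/(4+\sigma^2)$ is $\kappa^2\le\tau$. It implies $s(x)\ge\gamma'(x)/\tau^2$, and hence $\alpha_{\mathrm c}=\tau^{-2}$.

The condition $\rho(1-\rho)<1/(5+\sigma^2)$ is $\kappa^2>1+\tau$. Then (A13) gives $\alpha_{\mathrm c}<\tau^{-2}$. Choose $\alpha'\in(\alpha_{\mathrm c},\tau^{-2})$ and $q'>0$ such that $\Lambda/\gamma>\alpha'$ on $(0,q')$. For $\alpha\in(\alpha_{\mathrm c},\alpha']$ the maximum of (5) is positive, so $q_\alpha\ge q'$. Monotonicity extends this to all $\alpha>\alpha_{\mathrm c}$.

For (iii), $q_\alpha$ is nondecreasing and eventually positive. Thus $s=\alpha\gamma'(q_\alpha)\to\infty$ and $q_\alpha=\chi(s)\to1$. By Lemma 2(iii),

$$\alpha(1-q_\alpha)=\frac{s\{1-\chi(s)\}}{\gamma'(q_\alpha)}\to\frac{2\rho(1-\rho)}{\gamma'(1)}.$$

Finally, $\gamma'(1)=\lambda+\tau-1+(1+\tau)^{-1}$ equals the expression in braces in (iii). ∎
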